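# Semi-Amortized Inference under Attractive Planar Gaussian Priors: Polynomial Guarantees for Every Site-Wise Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-amortized inference runs a Gibbs sampler whose conditionals are learned from local simulations. Existing guarantees start the chain at the posterior or assume that it mixes, and mixing is hard to verify when the likelihood is only available as a simulator. We remove both assumptions for a standard class of spatial priors. The prior is a scalar Gaussian Markov field in the plane with bounded site density, finite range, nonnegative partial correlations and any fixed condition number. Each site produces an observation through an arbitrary simulator. On average over data from the model, we prove that posterior dependence decays exponentially with distance and that exact Gibbs sweeps mix in polynomial time from warm starts. We then analyze a learned sampler that starts from the prior and activates the observations one at a time. Its error at each site is bounded by a power of the local training error, whatever the number of sites. When that training error is polynomially small, polynomially many updates approximate the joint posterior in total variation. The constants and exponents are poor, but they depend on the prior alone. Examples show that the polynomial mixing rate and the sign condition cannot be removed.

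## 1 INTRODUCTION

Simulation-based inference learns posterior distributions for models whose likelihood cannot be evaluated. For large graphical models, Stevenson et al. (2026) propose *semi-amortized Bayesian inference* (SABI). Small networks are trained on simulations of single blocks and then used as uncorrected Gibbs updates. One of their applications couples thousands of such blocks through a Gaussian graph prior.

Their analysis leaves open when this produces the right posterior. Their Proposition 1 bounds the error of a chain that starts at the exact posterior. Their Proposition 2 shows that a small average conditional error can coexist with an entirely wrong stationary distribution. Their Appendix C.4 identifies a further obstacle. With a Gaussian conditional prior, an update multiplies inherited errors by the ratio of posterior to prior variance, which can exceed one.

The usual remedies restrict the likelihood, by assuming log-concavity, weak interactions or spatial mixing of the posterior. A simulator offers no way to check these conditions, and they can fail badly. If each site reports the absolute value of its parameter, the posterior of the signs is an Ising model, and large observations place it at low temperature.

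We show that, in the plane, data generated by the model are exponentially unlikely to cause such behavior on large scales. This holds for every site-wise simulator and every strength of the prior coupling. It yields a guarantee that leads from local training error to posterior accuracy, from a cold start and with no assumption on the likelihood or on mixing.

The proof uses the identity behind simulation-based calibration: averaged over datasets, a posterior draw is a prior draw. Long-range posterior dependence would produce two posterior draws, one above the other everywhere and separated from it along a long path. We show that two draws from a planar prior cannot be coupled in this way, except with exponentially small probability.

## 2 SEMI-AMORTIZED INFERENCE FOR PLANAR FIELDS

### 2.1 Prior and Simulators

Let $V$ be a set of $N$ sites with scalar parameters $\theta_i$. After centering and scaling by the conditional standard deviations, a Gaussian Markov field has the form

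$$
\theta\sim\mathcal N\big(0,(I-A)^{-1}\big),\qquad
\theta_i\mid\theta_{-i}\sim\mathcal N(c_i,1),\qquad c_i=c_i(\theta)=\sum_jA_{ij}\theta_j,
$$

where $A$ is symmetric with zero diagonal. Pairs with $A_{ij}\neq0$ are called *edges*. Except in Proposition 2, we assume the following.

- **(A1) Attractive.** All $A_{ij}\ge0$.
- **(A2) Proper.** $I-A\succeq\gamma I$ for some $\gamma>0$.
- **(A3) Planar.** Sites have positions in $\mathbb Z^2$, with at most $M$ sites per position. The endpoints of an edge are at distance at most one.

Distance between sites means the $\ell^\infty$ distance between their positions. Any layout with bounded density and bounded interaction range satisfies (A3) after rescaling and rounding. Edges may cross.

Given $\theta$, the observations $y_i\sim G_i(\cdot\mid\theta_i)$ are independent. Each simulator $G_i$ is an arbitrary Markov kernel into a standard Borel space. It may vary across sites and need not be continuous, noisy or identifiable.

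We write $\Pi_y$ for the posterior and $\Pi_y^W$ for its marginal on $W\subseteq V$. Expectations include the data, drawn from the model. Positive constants $C,\lambda,\alpha$ depend only on $\gamma$ and $M$, and $C,\lambda$ may change between occurrences.

### 2.2 Training the Local Updates

Training follows the local scheme of Stevenson et al. (2026). Draw $c_i$ from its prior marginal, which is a univariate Gaussian. Then draw $\theta_i\sim\mathcal N(c_i,1)$ and simulate $y_i$. Let $p_i(\cdot\mid y_i,c_i)$ be the resulting full conditional and $q_i$ any estimator of it. Sites may share an estimator, and the $q_i$ need not be compatible with a joint distribution. The *training error* is the excess negative log-likelihood

$$
\varepsilon=\max_i\ \mathbb E\,\mathrm{KL}\{p_i(\cdot\mid y_i,c_i)\,\|\,q_i(\cdot\mid y_i,c_i)\}.
$$

### 2.3 Sampling from a Cold Start

The sampler introduces the observations gradually, which keeps the inputs of each estimator close to its training distribution. Let $B_i$ contain the sites within distance $r$ of $i$. Label the sites at each position by distinct numbers from $1,\dots,M$. The *color* of a site is its label together with its position modulo $2r+2$.

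> **Algorithm 1: Semi-amortized sampling with gradual activation**
>
> **Require:** observations $y$, estimators $q_i$, integers $r,t\ge1$.
>
> 1. Draw $X$ from the prior. Mark all sites inactive.
> 2. For each site $i$, one color after another:
>    - Mark $i$ active.
>    - Run $t$ sweeps over $B_i$ in a fixed order that begins with $i$. Update an active site $j$ from $q_j(\cdot\mid y_j,c_j(X))$ and an inactive one from $\mathcal N(c_j(X),1)$.
> 3. **Return** $X$.

The algorithm evaluates no likelihood and runs no simulator. We denote its output distribution by $\widetilde\Pi_y$.

## 3 ACCURACY OF THE SAMPLER

We first bound the range of posterior dependence. From this we derive a mixing rate for exact sweeps and then the error of Algorithm 1. All results assume (A1)–(A3) and hold for every choice of simulators. Proofs are in Appendix A.

### 3.1 Decay of Posterior Dependence

**Theorem 1 (Exponential decay).** *If $W,F\subseteq V$ are at distance at least $r\ge1$, then*

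$$
\mathbb E\,\big\|\Pi_y^{W\cup F}-\Pi_y^W\otimes\Pi_y^F\big\|_{\mathrm{TV}}\le C|W|e^{-\lambda r}.
$$

The theorem needs no weak-coupling condition, since $\gamma$ may be arbitrarily small. The average over data is essential, as the Ising example in the introduction shows.

### 3.2 Mixing of Exact Sweeps

Let $P$ be one exact Gibbs sweep over $V$, in any fixed order and with all observations active.

**Theorem 2 (Polynomial mixing).** *For every measurable $f(\theta,y)\in[0,1]$ and every $t\ge1$,*

$$
\mathbb E\,\operatorname{Var}_{\Pi_y}(P^tf)\le CNt^{-\lambda}.
$$

*Consequently, initial distributions $\mu_y\le H\,\Pi_y$ satisfy $\mathbb E\|\mu_yP^t-\Pi_y\|_{\mathrm{TV}}\le(CHNt^{-\lambda})^{1/2}$.*

### 3.3 Cold-Start Error

**Theorem 3 (From training error to posterior error).** *For every $\delta\in(0,1/2]$ there are $r$ and $t$, depending only on $\delta,\gamma,M$, such that Algorithm 1 makes at most $N\delta^{-\alpha}$ single-site updates and, for every $W\subseteq V$,*

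$$
\mathbb E\,\big\|\widetilde\Pi_y^W-\Pi_y^W\big\|_{\mathrm{TV}}\le|W|\big(\delta+\delta^{-\alpha}\sqrt\varepsilon\big).
$$

For small $\varepsilon>0$, the choice $\delta=\varepsilon^{1/(2\alpha+2)}$ gives every site marginal an error of at most $2\varepsilon^{1/(2\alpha+2)}$. This bound does not depend on $N$, and the number of updates is linear in $N$.

For the joint posterior, take $W=V$ and $\delta=\eta/(2N)$ with $\eta\in(0,1]$. The error is at most $\eta$ once $\varepsilon\le\delta^{2\alpha+2}$, and the number of updates is polynomial in $N/\eta$.

Algorithm 1 therefore supplies, up to this error, the initialization assumed in Proposition 1 of Stevenson et al. (2026). By that proposition, $T$ further SABI sweeps add at most $\sqrt{TN\varepsilon/2}$ to the expected joint error.

### 3.4 Unknown Hyperparameters

Now let the prior and the simulators depend on a hyperparameter $\vartheta$ with a prior on a finite set, such as a fine grid. Let $m_i(\cdot\mid c)$ be the distribution of $y_i$ when $\theta_i\sim\mathcal N(c,1)$, with the dependence on $\vartheta$ suppressed. Stevenson et al. (2026, Appendix E) suggest learning such local marginal likelihoods for conditionally independent blocks. They can also be used here.

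Let $\widehat m_i(\cdot\mid c)$ be probability densities, with reference measures that do not depend on $c$ or $\vartheta$. For each $\vartheta$, run $K$ independent copies of Algorithm 1. Let $c_i^k$ be the value of $c_i$ in copy $k$ just before $i$ is activated, and set

$$
\widehat p(y\mid\vartheta)=\prod_{i\in V}\frac1K\sum_{k=1}^K\widehat m_i(y_i\mid c_i^k).
$$

Draw $\vartheta$ with probability proportional to $p(\vartheta)\widehat p(y\mid\vartheta)$, or arbitrarily if all weights vanish. Then draw $\theta$ by a fresh run of Algorithm 1.

**Corollary 1.** *Suppose that (A1)–(A3) hold for every $\vartheta$ with the same $\gamma$ and $M$. Suppose also that, for every $\vartheta$, the training error and all $\mathbb E\,\mathrm{KL}\{m_i(\cdot\mid c_i)\|\widehat m_i(\cdot\mid c_i)\}$ are at most $\varepsilon$. With $r,t$ as in Theorem 3, the expected total variation error for $p(\vartheta,\theta\mid y)$ is at most*

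$$
CN^2\big(\delta+\delta^{-\alpha}\sqrt\varepsilon\big)+CN/\sqrt K .
$$

## 4 RELATED WORK

**Approximate Gibbs samplers.** Likelihood-free Gibbs updates go back at least to Rodrigues et al. (2020) and Clarté et al. (2021). Perturbation bounds for approximate chains assume ergodicity rates (Rudolf and Schweizer, 2018) or strong spatial mixing and related factorization conditions (Lin et al., 2026). We derive the mixing that we need from the prior. Our accounting of conditional errors along a stationary path is that of Stevenson et al. (2026). Adding observations gradually is the data tempering of Chopin (2002).

**Mixing for Bayesian posteriors.** Ascolani et al. (2024) obtain Gibbs mixing rates under log-concavity. Ascolani and Zanella (2024) treat generic regular likelihoods in two-level hierarchies, asymptotically in the number of groups. Bandeira et al. (2023) show that cold-start MCMC can take exponential time in nonlinear regression with Gaussian priors. To our knowledge, no earlier result gives polynomial bounds for strongly coupled planar Gaussian fields uniformly over site-wise likelihoods.

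**Conditioned and disordered fields.** The closest work on Theorem 1 is by Rebeschini and van Handel (2015). They show that conditioning on local observations can create long-range order, and they prove qualitative conditional mixing for monotone binary fields. Ding and Xia (2021) and Aizenman et al. (2020) prove exponential decay for the planar Ising model in an independent Gaussian random field. They also confront Gaussian fluctuations with the geometry of disagreement paths, and that idea informs our proof. Here the disorder is arbitrary and dependent, and its only usable property is that it was generated by the model. El Alaoui et al. (2023) derive algebraic relaxation and an incremental sampler for the random field Ising model from averaged spatial mixing. Our passage from decay to sampling follows a similar plan.

**Proof techniques.** Lemma 1 is the cluster swapping of Sheffield (2005). Lemma 2 is related to the analysis of straight runs by Aizenman and Burchard (1999) and to the detection of paths in noise (Arias-Castro et al., 2008). Lemma 3 is an averaged cutwidth argument (Berger et al., 2005). Lemma 4 follows the proof of the detectability lemma by Anshu et al. (2016).

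## 5 EXAMPLES

### 5.1 Graph Laplacian Priors

Consider a precision matrix $Q$ equal to the identity plus a weighted graph Laplacian. After scaling, it satisfies (A1) and (A2) with $\gamma=1/\max_iQ_{ii}$. Our results therefore cover the scalar version of the Citi Bike prior of Stevenson et al. (2026), at all spatial and temporal coupling strengths. Condition (A3) requires bounded station density, bounded link length and a fixed number of weeks. Their application uses bivariate blocks and is not itself covered.

### 5.2 The Mixing Rate Is Polynomial

The exponent in Theorem 2 must deteriorate as the prior coupling grows.

**Proposition 1.** *Let the sites form $N/2$ disjoint pairs with coupling $a\in(0,1)$, so that $\gamma=1-a$, and let $y_i=|\theta_i|$. For every $0<\beta<2a/(1-a)$ there are indicator functions $f_N$ such that $\mathbb E\operatorname{Var}_{\Pi_y}(P^tf_N)\to1/4$ as $N\to\infty$, uniformly in $t\le N^\beta$.*

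### 5.3 The Sign Condition Is Needed

The next example adapts the synchronization mechanism of Rebeschini and van Handel (2015) and Abbe et al. (2018) to a Gaussian prior.

**Proposition 2.** *There are priors satisfying (A2) and (A3) with fixed $\gamma$ and $M=3$, but not (A1), with the following property. For $y_i=|\theta_i|$, the expectation in Theorem 1 is at least $1/4$ for pairs of single sites at arbitrarily large distance.*

## 6 DISCUSSION

For attractive planar Gaussian priors, the spatial and computational stability of the posterior can be established without inspecting the simulator. Local training error then controls posterior error, provided that the observations are introduced gradually.

**Limitations.** The results average over data from a correctly specified model, and each observation must depend on one scalar parameter. The exponents from Lemma 2 are far too poor to guide the choice of $r$ and $t$ in practice. Theorem 3 concerns a finite run with a specific update schedule. It makes no claim about the stationary distribution of the learned chain. Corollary 1 enumerates the hyperparameter values and is efficient only when there are polynomially many.

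**Future Directions.** The main open case is a field that grows in two spatial directions and in time. Weak trails can be undetectable in three dimensions (Arias-Castro et al., 2008), so Lemma 2 would have to be replaced by a different argument. It is also open whether the exact sampler mixes in polynomial time from a prior draw when all observations are activated at once.

## A PROOFS AND SUPPLEMENTARY DERIVATIONS

Every site has at most $\Delta=9M$ neighbors. By (A2), $A_{jk}\le1$ and the prior covariance is at most $\gamma^{-1}I$. In particular, $\operatorname{Var}(c_i)=\operatorname{Var}(\theta_i)-1\le1/\gamma$.

Let $\nu_j$ be the conditional distribution of $\theta_j$ given $y_j$ under the prior $\mathcal N(0,1)$. Relative to independent standard normals, our prior has density proportional to $\exp(\sum_{jk}A_{jk}\theta_j\theta_k)$, with the sum over edges. Hence, for almost every $y$,

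$$
\Pi_y(d\theta)\propto\exp\Big(\sum_{jk}A_{jk}\theta_j\theta_k\Big)\prod_j\nu_j(d\theta_j).\tag{1}
$$

This formula needs no likelihood density. Discarding $y_j$, or appending $\theta_j$ to it, gives another admissible simulator. Every result therefore applies to such modified data with the same constants.

### A.1 Cluster Swapping

Given $y$, draw $X,X'$ independently from $\Pi_y$ and put $d=X-X'$. Give each edge an independent standard exponential variable $\tau_{jk}$. Call the edge *open* if $\tau_{jk}<A_{jk}d_jd_k$. The connected components of the open graph are *clusters*. By (A1), $d$ has constant sign on each cluster.

**Lemma 1.** *Fix $W\subseteq V$. Let $X''$ equal $X'$ on the clusters that meet $W$, and $X$ elsewhere. Given $y$, $X''$ has distribution $\Pi_y$.*

*Proof.* Put $u=X+X'$, so that $X_jX_k+X_j'X_k'=(u_ju_k+d_jd_k)/2$. By (1), the joint density of $X$, $X'$ and the open set, relative to $\prod_j\nu_j\otimes\nu_j$ and counting measure, is proportional to a product over edges. A closed edge contributes

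$$
e^{A_{jk}(u_ju_k+d_jd_k)/2}\,e^{-A_{jk}(d_jd_k)_+}=e^{A_{jk}(u_ju_k-|d_jd_k|)/2}.
$$

An open edge contributes a function of $u_ju_k$ and $d_jd_k$.

Fix the open set and exchange $X$ and $X'$ on a union of clusters. This preserves the reference measure, $u$, every $|d_j|$, and $d_jd_k$ on every open edge. It therefore preserves the joint distribution. ∎

### A.2 Covering Planar Paths by Thin Tubes

**Lemma 2.** *For every $b>0$ there are integers $J,s_0$, depending only on $b$ and $M$, with the following property. For every site $i$ and every positive multiple $s$ of $s_0$, there is a family $\mathcal U$ of nonempty subsets of $V$ such that:*

1. *for every path of $s$ edges starting at $i$, some $U\in\mathcal U$ contains both endpoints of at least $s/2$ of its edges;*
2. *$\sum_{U\in\mathcal U}\exp(-bs^2/|U|)\le Je^{-s/s_0}$.*

*Proof.* Lengths in this proof are Euclidean. Choose an integer $h\ge2$ with

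$$
\frac{bh}{140M}\ge1+\log\big(2(2h+3)^2\big),\tag{2}
$$

and set $J=h^2$ and $s_0=h^J$.

*A scale at which the path is nearly straight.* Let $z_0,\dots,z_s$ be the positions along a path. Consecutive positions are less than $2$ apart. Let $L_k$ be the length of the polygon through $z_0,z_{h^k},z_{2h^k},\dots,z_s$. Then $2s\ge L_0\ge\dots\ge L_J\ge0$, so some $k\in\{1,\dots,J\}$ satisfies $L_{k-1}-L_k\le2s/J$.

Put $\ell=h^k$ and $w=\ell/h$. Divide the path into $s/\ell$ pieces of $\ell$ edges. For a piece, let $L\le2\ell$ be the length of the polygon through every $w$-th position, and let $D$ be the length of its chord. The differences $L-D$ are nonnegative and sum to at most $2s/J$. Hence at least half the pieces satisfy $L-D\le4\ell/J$. Call these pieces *straight*.

The polygon of a straight piece lies in the ellipse with major axis $L$ and foci at the ends of the chord. Every point of this ellipse is within

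$$
\tfrac12\sqrt{L^2-D^2}\le\tfrac12\sqrt{4\ell\cdot4\ell/J}=2w
$$

of the chord. Every position in the piece is within $w$ of a polygon vertex. The piece therefore lies within $3w$ of its chord.

*Counting tubes.* Round the endpoints of all pieces to the nearest points of $z_0+w\mathbb Z^2$. A straight piece lies within $4w$ of its rounded chord. Each coordinate of a rounded increment is a multiple of $w$ of absolute value at most $(h+1)w$. Each rounded increment thus has at most $(2h+3)^2$ possible values and length at most $4\ell$.

For every sequence of $s/\ell$ such increments and every subset of the resulting chords, form the set of sites within $4w$ of a selected chord. Let $\mathcal U_k$ collect the nonempty sets, and let $\mathcal U=\bigcup_{k=1}^J\mathcal U_k$. Property 1 follows, and

$$
|\mathcal U_k|\le\big(2(2h+3)^2\big)^{s/\ell}.
$$

The unit squares centered at lattice points within $4w$ of one chord fit in a rectangle of area $(4\ell+10w)\cdot10w\le140\ell w$. Each $U\in\mathcal U_k$ therefore has at most $140Msw$ sites, which gives

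$$
\frac{bs^2}{|U|}\ge\frac s\ell\cdot\frac{bh}{140M}.
$$

By (2), the sum over $\mathcal U_k$ is at most $e^{-s/\ell}\le e^{-s/s_0}$. Summing over $k$ proves property 2. ∎

### A.3 Proof of Theorem 1

*Proof.* Use the construction of Lemma 1. If no cluster meets both $W$ and $F$, then $(X''_W,X''_F)=(X'_W,X_F)$. Given $y$, the left side has distribution $\Pi_y^{W\cup F}$ and the right side has distribution $\Pi_y^W\otimes\Pi_y^F$. It suffices to show, for each site $i$, that

$$
\Pr(\text{an open self-avoiding path of $r$ edges starts at } i)\le Ce^{-\lambda r}.\tag{3}
$$

Set $a=(2e\Delta)^{-2}$ and apply Lemma 2 with $b=\gamma a^2/128$. By enlarging $C$, we may assume $r\ge s_0$. Let $s\in[r/2,r]$ be a multiple of $s_0$.

Call an edge *weak* if $\tau_{jk}<a^2$. Edges are weak independently, each with probability at most $a^2$. The probability that some self-avoiding path of $s$ edges from $i$ has at least $s/4$ weak edges is at most

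$$
\Delta^s\,2^s\,a^{s/2}=e^{-s}.
$$

Suppose that this does not happen and that an open self-avoiding path of $s$ edges starts at $i$. Some $U\in\mathcal U$ then contains at least $s/4$ edges of the path that are not weak. Each of them has $d_jd_k>a^2$, so $|d_j|+|d_k|\ge2a$. A site lies on at most two edges of the path. Writing $\mathcal C$ for the cluster of $i$, we obtain $\sum_{j\in U\cap\mathcal C}|d_j|\ge as/4$.

Now let $X''$ be the configuration of Lemma 1 for the set $\{i\}$. The difference $X-X''$ equals $d$ on $\mathcal C$, where it has constant sign, and vanishes elsewhere. Hence

$$
\Big|\sum_{j\in U}X_j-\sum_{j\in U}X_j''\Big|\ge as/4,
$$

and one of the two sums has absolute value at least $as/8$.

Both $X$ and $X''$ are posterior draws. After averaging over $y$, each has the prior distribution. For fixed $U$, each sum is thus a centered Gaussian with variance at most $|U|/\gamma$. A union bound shows that the probability in (3) is at most

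$$
e^{-s}+4\sum_{U\in\mathcal U}\exp\Big(-\frac{\gamma a^2s^2}{128|U|}\Big)\le e^{-s}+4Je^{-s/s_0}.
$$

This proves (3). ∎

### A.4 Relaxation Within a Box

Let $\|\cdot\|$ be the $L^2$ norm under the joint distribution of $(\theta,y)$. For $B\subseteq V$, let $E_Bf=\mathbb E[f\mid\theta_{V\setminus B},y]$. Write $P_j=E_{\{j\}}$ and $D_j=I-P_j$. These are orthogonal projections. A box $B_i$ has at most $n=M(2r+1)^2$ sites.

**Lemma 3.** *There is $C_1=C_1(\gamma,M)$ such that, for every box $B=B_i$ of radius $r\ge1$ and every $f(\theta,y)\in[0,1]$,*

$$
\|f-E_Bf\|^2\le e^{-3r}+e^{C_1r}\sum_{j\in B}\|D_jf\|^2 .
$$

*Proof.* Let $X,X'$ be conditionally independent copies of $\theta$ given $(\theta_{V\setminus B},y)$, and put $d=X-X'$. Number the sites of $B$ in order of their first coordinate. Let $T_k$ exchange $X$ and $X'$ on the first $k$ sites, and let $Z^k$ be the first component of $T_k(X,X')$. Then $Z^0=X$ and $Z^{|B|}=X'$.

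Every edge between the first $k$ sites and the rest of $B$ lies in the three columns of $B$ centered at site $k$. Let $H_k$ be the set of sites in these columns, so that $|H_k|\le9Mr$. Since $d=0$ outside $B$, the map $T_k$ changes the conditional log-density of $(X,X')$ by at most

$$
\sum_{\text{edges }jl\text{ in }H_k}A_{jl}|d_jd_l|\le\tfrac12\sum_{j\in H_k}d_j^2\le\sum_{j\in H_k}\big(X_j^2+X_j'^2\big),
$$

where we used $A\preceq I$. Let $\mathcal G$ be the event that the last sum is at most $\Lambda$ for every $k$. Both $\mathcal G$ and the reference measure are invariant under $T_k$. For every $g\ge0$, it follows that

$$
\mathbb E[1_{\mathcal G}\,g(Z^k,y)]\le e^\Lambda\,\mathbb E\,g(\theta,y).\tag{4}
$$

Each of $X,X'$ is marginally a prior draw, so $\mathbb E\exp(\frac\gamma4\sum_{j\in H_k}X_j^2)\le2^{|H_k|/2}$, and likewise for $X'$. Thus

$$
\Pr(\mathcal G^c)\le2n\,2^{9Mr/2}e^{-\gamma\Lambda/8}\le e^{-3r}
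$$

for $\Lambda=Cr$ with $C$ large enough.

Because $P_kf$ does not depend on coordinate $k$,

$$
f(X)-f(X')=\sum_{k=1}^{|B|}\big[D_kf(Z^{k-1})-D_kf(Z^k)\big].
$$

Cauchy–Schwarz and (4) give

$$
\|f-E_Bf\|^2=\tfrac12\,\mathbb E\big(f(X)-f(X')\big)^2\le e^{-3r}+2ne^\Lambda\sum_{k}\|D_kf\|^2,
$$

and $2ne^\Lambda\le e^{C_1r}$ for a suitable $C_1$. ∎

**Lemma 4.** *Let $P_B$ be an exact sweep over any $B\subseteq V$. For $f\in[0,1]$ and $t\ge1$, some $l\in\{1,\dots,t\}$ satisfies $\sum_{k\in B}\|D_kP_B^lf\|^2\le\Delta^2/t$.*

*Proof.* Write $P_B=P_1\cdots P_{|B|}$. Set $f_{|B|+1}=f$ and $f_j=P_jf_{j+1}$, so that $f_1=P_Bf$ and $D_kf_k=0$. Consider $j<k$.

- If $j$ is not a neighbor of $k$, then $P_j$ and $D_k$ commute by (1), so $\|D_kf_j\|\le\|D_kf_{j+1}\|$.
- If $j$ is a neighbor of $k$, then $\|D_kf_j\|\le\|D_kf_{j+1}\|+\|f_j-f_{j+1}\|$.

Hence $\|D_kP_Bf\|$ is at most the sum of $\|f_j-f_{j+1}\|$ over the neighbors $j\in B$ of $k$. Squaring and summing gives

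$$
\sum_k\|D_kP_Bf\|^2\le\Delta^2\sum_j\|f_j-f_{j+1}\|^2=\Delta^2\big(\|f\|^2-\|P_Bf\|^2\big).
$$

Apply this to $f,P_Bf,\dots,P_B^{t-1}f$. The right sides sum to at most $\Delta^2$. ∎

The quantity $\|P_B^lf-E_Bf\|$ is nonincreasing in $l$, and $E_BP_B^lf=E_Bf$. For a box $B$ and $f\in[0,1]$, Lemmas 3 and 4 therefore yield

$$
\|P_B^tf-E_Bf\|^2\le2e^{-3r}\qquad\text{when}\qquad t=\big\lceil\Delta^2e^{(C_1+3)r}\big\rceil.\tag{5}
$$

### A.5 Proof of Theorem 2

*Proof.* Number the sites and let $R_if=\mathbb E[f\mid\theta_{\le i},y]-\mathbb E[f\mid\theta_{<i},y]$. These are orthogonal projections, and $\mathbb E\operatorname{Var}_{\Pi_y}f=\sum_i\|R_if\|^2$.

The function $E_{B_i}f$ takes values in $[0,1]$ and depends only on $y$ and $\theta_{V\setminus B_i}$. Apply Theorem 1 with $W=\{i\}$ and $F=V\setminus B_i$ to the simulators that also report $\theta_j$ for $j<i$. This gives

$$
\|R_iE_{B_i}f\|^2\le\mathbb E|R_iE_{B_i}f|\le Ce^{-\lambda r}.
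$$

Moreover, $\|R_if\|\le\|R_iE_{B_i}f\|+\|f-E_{B_i}f\|$. Each site belongs to at most $n$ boxes, so Lemma 3 implies

$$
\mathbb E\operatorname{Var}_{\Pi_y}f\le CNe^{-\lambda r}+2ne^{C_1r}\sum_{j\in V}\|D_jf\|^2 .
$$

Apply this to the iterate $P^lf$ from Lemma 4 with $B=V$. Further sweeps cannot increase the variance, so for some $C_2=C_2(\gamma,M)$,

$$
\mathbb E\operatorname{Var}_{\Pi_y}(P^tf)\le CNe^{-\lambda r}+e^{C_2r}/t .
$$

The choice $r=\lceil\log(t+1)/(2C_2)\rceil$ proves the first claim.

Expected total variation distance is the supremum of $\mathbb E[\mu_yP^tf-\Pi_yf]$ over $f(\theta,y)\in[0,1]$. By Cauchy–Schwarz, each such term is at most $(H\,\mathbb E\operatorname{Var}_{\Pi_y}(P^tf))^{1/2}$. This proves the second claim. ∎

### A.6 Proof of Theorem 3

*Proof.* Fix $r$ and take $t$ as in (5). For $S\subseteq V$, let $\mathbb P_S$ be the distribution of $(X,y)$ when $y$ comes from the model and $X$ is drawn from $p(\theta\mid y_S)$. The algorithm starts from $\mathbb P_\emptyset$, and its target is $\mathbb P_V$.

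*One activation.* Let $S$ be the active set, let $i\notin S$, and write $S'=S\cup\{i\}$ and $B=B_i$. Let $\widetilde P_B$ and $P_B$ be the learned and exact sweeps over $B$ with active set $S'$. We claim that

$$
\big\|\mathbb P_S\widetilde P_B^t-\mathbb P_{S'}\big\|_{\mathrm{TV}}\le Ce^{-\lambda r}+e^{r/2}\sqrt{nt\varepsilon}.\tag{6}
$$

Under both distributions, the observations outside $S'$ are independent of $X$ given $y_{S'}$. We may therefore discard them. Then $\mathbb P_{S'}$ is the model distribution of $(\theta,y_{S'})$. Norms and $E_B$ below refer to this distribution.

Define a distribution $\mathbb Q$ of $(X,y_{S'})$ as follows. Draw $(\theta,y_{S'})$ from the model and put $X_{V\setminus B}=\theta_{V\setminus B}$. Draw $X_B$ afresh from $p(\theta_B\mid\theta_{V\setminus B},y_S)$.

The conditional distribution of $X_B$ given the other variables is the same under $\mathbb Q$ and $\mathbb P_S$. Given $y_S$, the pair $(X_{V\setminus B},y_i)$ has its model distribution under $\mathbb Q$, and the product of its marginals under $\mathbb P_S$. Since $y_i$ is generated from $\theta_i$, Theorem 1 for the data $y_S$ gives $\|\mathbb Q-\mathbb P_S\|_{\mathrm{TV}}\le Ce^{-\lambda r}$.

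Fix $f\in[0,1]$ and put $g=|\widetilde P_B^tf-E_Bf|\le1$. Because $\mathbb Q(E_Bf)=\mathbb P_{S'}f$,

$$
\big|\mathbb P_S\widetilde P_B^tf-\mathbb P_{S'}f\big|\le Ce^{-\lambda r}+\mathbb Qg.\tag{7}
$$

The first update overwrites $X_i$, so $g$ does not depend on $X_i$. In the construction of $\mathbb Q$, the distribution of $y_i$ given $(X,\theta_{-i},y_S)$ is $m_i(\cdot\mid c_i(\theta))$. The density of $\mathcal N(c',1)$ relative to $\mathcal N(c,1)$ has second moment $e^{(c-c')^2}$. For any simulator, Cauchy–Schwarz therefore gives

$$
\int g\,m_i(dy_i\mid c')\le e^{(c-c')^2/2}\Big(\int g^2\,m_i(dy_i\mid c)\Big)^{1/2}.
$$

Use this with $c'=c_i(\theta)$ and $c=c_i(X)$. Both are centered Gaussians with variance at most $1/\gamma$, so $\Pr((c-c')^2>r)\le4e^{-\gamma r/8}$. The pair $(X,y_S)$ has its model distribution, so $\mathbb E\int g^2\,m_i(dy_i\mid c_i(X))=\|g\|^2$. Hence

$$
\mathbb Qg\le4e^{-\gamma r/8}+e^{r/2}\|g\|.\tag{8}
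$$

Exact updates preserve $\mathbb P_{S'}$, under which $(c_j,y_j)$ has the training distribution at every active site $j$. The $t$ sweeps contain at most $nt$ updates. By the chain rule, the KL divergence of the exact path from the learned path, averaged over a start from $\mathbb P_{S'}$, is at most $nt\varepsilon$. Pinsker's inequality at each starting point gives $\|\widetilde P_B^tf-P_B^tf\|^2\le nt\varepsilon/2$. With (5), we obtain

$$
\|g\|\le\sqrt{nt\varepsilon/2}+\sqrt2\,e^{-3r/2}.
$$

Substituting into (8) and (7) proves (6).

*Only nearby activations matter.* There are at most $\chi=M(2r+2)^2$ colors. Let $U$ contain the sites within distance $\rho=\chi(2r+1)$ of $W$, so that $|U|\le Cr^6|W|$. Compare Algorithm 1 with a run that uses the same randomness but skips every activation outside $U$.

An activation writes within distance $r$ of its site and reads within distance $r+1$. Distinct sites of one color are at least $2r+2$ apart, so their activations do not interact. After a color is processed, the value at a site thus depends only on the preceding values and the activation marks within distance $2r+1$. By induction, after $k$ colors the two runs agree within distance $\rho-k(2r+1)$ of $W$. In particular, their outputs agree on $W$.

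Markov kernels contract total variation. The restricted run therefore ends within $|U|$ times the right side of (6) of $\mathbb P_U$.

Under $\mathbb P_U$, the variables $X_W$ and $y_{V\setminus U}$ are independent given $y_U$. Under $\mathbb P_V$, they have their model distribution. Theorem 1 for the data $y_U$, with $F=V\setminus U$, bounds the distance between these two distributions of $(X_W,y)$ by $C|W|e^{-\lambda r}$. Altogether,

$$
\mathbb E\big\|\widetilde\Pi_y^W-\Pi_y^W\big\|_{\mathrm{TV}}\le C|W|r^6\big(e^{-\lambda r}+e^{r/2}\sqrt{nt\varepsilon}\big).
$$

Choose $r=\lceil C_3\log(1/\delta)\rceil$, with $C_3=C_3(\gamma,M)$ so large that $Cr^6e^{-\lambda r}\le\delta$ for all $\delta\le1/2$. Since $nt\le e^{Cr}$, both $nt$ and $Cr^6e^{r/2}\sqrt{nt}$ are at most $\delta^{-\alpha}$ for a suitable $\alpha$. The algorithm makes at most $Nnt$ updates. ∎

### A.7 Proof of Corollary 1

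*Proof.* Put $\eta=N(\delta+\delta^{-\alpha}\sqrt\varepsilon)$. Fix $\vartheta$ and the random seeds of the $K$ copies. Each $c_i^k$ is then a function of the observations $y_S$ activated before $i$, so $\widehat p(\cdot\mid\vartheta)$ is a probability density. By sequential coupling, its distance from $p(\cdot\mid\vartheta)$ is at most the sum over $i$ of the expected distance between

$$
\frac1K\sum_k\widehat m_i(\cdot\mid c_i^k)\qquad\text{and}\qquad\mathbb E\big[m_i(\cdot\mid c_i(\theta))\mid y_S,\vartheta\big],
$$

with $y_S$ drawn from the model at $\vartheta$. We average over the seeds and bound each term in three steps.

1. By (6), each copy can be coupled, independently of the others, to an exact draw from $p(\theta\mid y_S,\vartheta)$ with average failure probability at most $\eta$. Substituting these draws changes the mixture by at most $\eta$ in expectation.
2. The exact contexts have the training distribution. By Pinsker's inequality, replacing $\widehat m_i$ with $m_i$ costs at most $\sqrt{\varepsilon/2}$.
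3. The remaining distance is at most that between the corresponding mixtures of $\mathcal N(c,1)$. Let $\varphi$ be the standard normal density. The variance bound for an average and Jensen's inequality bound its expectation by
$$
\frac1{2\sqrt K}\int\big(\mathbb E\,\varphi(x-c_i)^2\big)^{1/2}dx\le\frac C{\sqrt K},
$$
because $c_i$ is Gaussian with variance at most $1/\gamma$.

The joint distributions $p(\vartheta)p(y\mid\vartheta)$ and $p(\vartheta)\widehat p(y\mid\vartheta)$ are thus within $N(\eta+\sqrt\varepsilon+C/\sqrt K)$ on average over the seeds. By the triangle inequality, the expected distance between their conditionals given $y$ is at most twice this amount. The final run adds at most $\eta$ by Theorem 3. ∎

### A.8 Proof of Proposition 1

*Proof.* Choose $b$ with $\beta/(2a)<b<1/(1-a)$ and put $x=b\log N$. One pair has prior density proportional to $\exp(-\theta_1^2/2-\theta_2^2/2+a\theta_1\theta_2)$. It falls in $[\sqrt x,\sqrt x+1]^2$ with probability at least $e^{-(1-a)x-O(\sqrt x)}$. The pairs are independent and $b(1-a)<1$, so with probability tending to one some pair has $y_1y_2\ge x$.

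Let $f_N$ indicate that the first parameter is positive in the pair with the largest product $y_1y_2$. Its posterior mean is $1/2$ by symmetry. When this product is at least $x$, the two signs disagree with posterior probability at most $e^{-2ax}$. Each update breaks their agreement with probability at most $e^{-2ax}$.

A stationary chain therefore changes $f_N$ within $t$ sweeps with probability at most $(2t+1)N^{-2ab}+o(1)$. This tends to zero uniformly in $t\le N^\beta$. Hence $\|P^tf_N-f_N\|\to0$, which proves the claim. ∎

### A.9 Proof of Proposition 2

*Proof.* On an $L\times L$ grid, give each vertex a standard normal $\xi_v$. Give each grid edge $e=uv$ the variable $\zeta_e=\xi_u+\xi_v+\sigma\omega_e$, where $\omega_e$ is standard normal and all $\xi_v,\omega_e$ are independent. Place $\zeta_e$ at the lower or left endpoint of $e$. For fixed $\sigma>0$, the covariance and precision matrices of $\theta=(\xi,\zeta)$ have norms bounded uniformly in $L$. After scaling, (A2) and (A3) hold with $M=3$.

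Let $s_v$ be the sign of $\xi_v$. For each grid edge, guess $s_us_v=1$ if $|\zeta_e|>\max(|\xi_u|,|\xi_v|)$, and guess $-1$ otherwise. An error requires $\sigma|\omega_e|\ge\min(|\xi_u|,|\xi_v|)$, an event whose probability $p$ tends to zero with $\sigma$. Errors are independent along a matching, and the grid is a union of four matchings. Any $j$ specified guesses are thus all wrong with probability at most $p^{j/4}$.

Let $\widehat s=\widehat s(y)$ be a sign assignment that agrees with as many guesses as possible, and fix any vertices $u,v$. If $\widehat s_u\widehat s_v\ne s_us_v$, then the edges across which the product $\widehat s\,s$ changes contain a minimal cut separating $u$ from $v$. Flipping $\widehat s$ on one side of this cut cannot improve it, so at least half the guesses on the cut are wrong.

A minimal cut of $k$ edges is a dual path or circuit that passes within distance $k$ of $u$ or $v$. There are $O(k^23^k)$ such cuts. Therefore

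$$
\Pr(\widehat s_u\widehat s_v\ne s_us_v)=O\Big(\sum_{k\ge1}k^26^kp^{k/8}\Big),
$$

which is at most $1/4$ for a small fixed $\sigma$.

By global sign symmetry, each $s_v$ is uniform given $y$. The event $s_us_v=\widehat s_u\widehat s_v$ thus has probability $1/2$ under the product of the posterior marginals. Its posterior probability is at least $3/4$ on average, so the expected total variation distance is at least $1/4$. ∎
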